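# Nonparametric Tests for Treatment Effect Heterogeneity over All Bounded Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the propensity-adjusted four-sample U-statistics that are used to test whether a treated-minus-control difference has the same distribution in several strata. The existing limit theorem covers one kernel, fixed in advance. We show that, after a data-driven Fourier filter, the same root-$N$ Gaussian approximation holds simultaneously for all bounded measurable kernels of the differences. Apart from moment conditions, the outcome densities need only be square integrable, with one density per stratum having half a logarithmic derivative, whatever the dimension of the outcome. This smoothness requirement is sharp, and we find the minimax rates below it. The theorem yields a test that detects heterogeneity in total variation at the parametric rate.

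*Keywords*: Causal inference, convolution, minimax rate, reweighting, total variation, U-statistics.

## 1 Introduction

A treatment can act differently in two subpopulations in many ways. It may shift the outcome in one of them, spread it out, or move only a tail. An analyst seldom knows beforehand which pattern to expect, and a test aimed at one pattern can miss the others entirely.

Dai and Stern (2020) compared strata through a four-sample rank statistic. Dai, Shen and Stern (2021), hereafter DSS, combined it with the weighting of Satten et al. (2018) and proved asymptotic normality in observational studies. Doubly robust and debiased U-statistics are also available (Mao, 2018; Escanciano and Terschuur, 2022; Chen and Cui, 2026), again for a given kernel. Uniform inference on counterfactual distributions covers small classes of functions, such as indicators of half-lines (Chernozhukov et al., 2013) or a reproducing kernel ball (Martinez-Taboada et al., 2023). Recent omnibus tests of heterogeneity concern conditional means (Lapenta et al., 2026; Lu and Song, 2026).

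In this paper we extend the theorem of DSS from one kernel to all bounded kernels at once. This amounts to a central limit theorem in total variation. It is possible because the law of a difference of independent outcomes is a convolution. That convolution densities can be estimated at the root-$n$ rate is known from Frees (1994), Schick and Wefelmeyer (2004), Giné and Mason (2007), Nickl (2009) and Chesneau et al. (2013), which are the closest earlier results. They concern unweighted samples and low-pass smoothing, and on the Sobolev scale they need roughly $k/2$ derivatives in total for outcomes in $\mathbb R^k$. We allow estimated weights, replace these derivatives by a logarithmic condition, and prove that the logarithm cannot be reduced. To our knowledge, this threshold is new even without weights.

Our filter keeps every frequency band in which either treatment arm shows a signal. On a discarded band both characteristic functions are small, so their product is of second order. Thresholding goes back to Donoho and Johnstone (1994), and Duval and Kappus (2019) and Ammous et al. (2024) applied it to empirical characteristic functions. The lower bounds use mixtures in the manner of Ingster (1987) and a fixed-distribution argument in the manner of Devroye (1983).

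Section 2 recalls the adjusted U test. Section 3 introduces the filtered statistic and proves its limit theory. Section 4 shows that the smoothness condition is sharp, and Section 5 lists limitations.

## 2 Review of the Adjusted U-Statistic-Based Test

There are $S\ge2$ independent strata. Stratum $s$ contains $n_s$ independent copies of $Z=(X,T,Y)$, and $N=\sum_s n_s$. When discussing one stratum we drop $s$, and write $P$ for its law and $P_n$ for its empirical law.

Let $e_b(x)=(1+e^{-b^\top x})^{-1}$, and let $h$ be positive and continuously differentiable on $(0,1)$. The weights are
$$
w^t(Z,b)=\frac{T\,h(e_b(X))}{e_b(X)},\qquad w^c(Z,b)=\frac{(1-T)\,h(e_b(X))}{1-e_b(X)}.
$$
Let $\hat\beta$ be the logistic maximum likelihood estimator and $\beta$ its population value. For $\omega\in\{t,c\}$, put $w^\omega=w^\omega(Z,\beta)$, $\hat w^\omega=w^\omega(Z,\hat\beta)$, $D^\omega=Pw^\omega$ and $\hat D^\omega=P_n\hat w^\omega$. Define
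$$
F^\omega(A)=P[w^\omega 1(Y\in A)]/D^\omega .
$$
Under unconfoundedness and a correct propensity model, $F^\omega$ is the law of a potential outcome in the population selected by $h$.

Let $G_s$ be the law of $Y^t-Y^c$ for independent draws from $F_s^t$ and $F_s^c$. The null hypothesis is $H_0:G_1=\dots=G_S$. For a kernel $\phi$, set
$$
\theta^{(p,q)}(\phi)=\iint\phi(y,y')\,dG_p(y)\,dG_q(y').
$$
The adjusted U-statistic $U_a^{(p,q)}(\phi)$ replaces each $F^\omega_s$ by its weighted empirical version. For scalar outcomes and $\phi_0(y,y')=1(y<y')+\frac12 1(y=y')$, Theorems 1 and 2 of DSS state that the variables $\sqrt N\{U_a^{(p,q)}(\phi_0)-\theta^{(p,q)}(\phi_0)\}$ are jointly asymptotically normal.

If $G_p$ and $G_q$ are symmetric about the same point, then $\theta^{(p,q)}(\phi_0)=1/2$, however different they are. It is therefore natural to consider the class $\Phi$ of all measurable kernels with $|\phi|\le1$, and the norm $\|\cdot\|_\Phi=\sup_{\phi\in\Phi}|\cdot|$. Some smoothing is then necessary. For outcomes with densities, $\|U_a^{(p,q)}-\theta^{(p,q)}\|_\Phi=2$, because $U_a^{(p,q)}$ integrates against a discrete law.

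## 3 Filtered U Test of Treatment Effect Heterogeneity

### 3.1 Notation and setup

Let $Y\in\mathbb R^k$, and let $\gamma$ be the smallest integer exceeding $k/2$. For $m\in\mathbb Z^k$, define the block $I_m=m+[-1,1]^k$ and the norm
$$
\|f\|_m^2=\sum_{|\alpha|\le\gamma}\int_{I_m}|\partial^\alpha f(u)|^2\,du .
$$
Let $\mathbb H$ be the Sobolev space obtained by integrating over $\mathbb R^k$ instead, so that $\sum_m\|f\|_m^2=2^k\|f\|_{\mathbb H}^2$. Fix a smooth even function $\chi$, supported in $(-1,1)^k$, whose translates $\chi_m=\chi(\cdot-m)$ sum to one. Write $\mathcal F^{-1}$ for the map from a characteristic function to its density, extended linearly. Then
$$
\|f_1f_2\|_m\le C\|f_1\|_m\|f_2\|_m,\qquad
\Big\|\sum_m\chi_mf_m\Big\|_{\mathbb H}^2\le C\sum_m\|f_m\|_m^2,\qquad
\|\mathcal F^{-1}f\|_1\le C\|f\|_{\mathbb H}. \tag{3.1}
$$
The first inequality is the algebra property of Sobolev spaces on a cube (Adams and Fournier, 2003, Theorem 4.39). The second follows from the Leibniz rule and the bounded overlap of the blocks. The third follows from the Cauchy–Schwarz and Plancherel theorems, since $(1+|y|)^{-\gamma}$ is square integrable.

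Put $\psi_y^t(u)=e^{iu^\top y}$ and $\psi_y^c(u)=e^{-iu^\top y}$. The number $v(y)=\|\psi^\omega_y\|_m$ depends on neither $m$ nor $\omega$, and $1\le v(y)\asymp(1+|y|)^\gamma$. Define
$$
a^\omega=P[w^\omega\psi_Y^\omega]/D^\omega,\qquad \hat a^\omega=P_n[\hat w^\omega\psi_Y^\omega]/\hat D^\omega .
$$
The characteristic function of $G$ is $a=a^ta^c$. When $F^\omega$ has a density $f^\omega$, we measure its smoothness by
$$
[f^\omega]_r^2=\sum_m\log^{2r}(3+|m|)\,\|a^\omega\|_m^2 .
$$
The following assumptions are imposed in every stratum.

**(A1)** $n_s/N\to\lambda_s>0$.

**(A2)** $0<P(T=1)<1$, the matrix $PXX^\top$ is finite and nonsingular, and $P[X\{T-e_\beta(X)\}]=0$.

**(A3)** For some neighborhood $\mathcal N$ of $\beta$ and both $\omega$,
$$
P\Big[\sup_{b\in\mathcal N}w^\omega(Z,b)^2v(Y)^2\Big]<\infty,\qquad P\Big[\sup_{b\in\mathcal N}|\nabla_b w^\omega(Z,b)|\,v(Y)\Big]<\infty .
$$

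**(A4)** Both densities exist, $[f^t]_0+[f^c]_0<\infty$, and $\min\{[f^t]_{1/2},[f^c]_{1/2}\}<\infty$.

By Plancherel's theorem, $[f]_0<\infty$ means that $vf\in L^2$. The condition $[f]_{1/2}<\infty$ asks that the squared Fourier transforms of $y^\alpha f$, $|\alpha|\le\gamma$, be integrable against $\log(3+|u|)$. This is what we call half a logarithmic derivative. It holds whenever these functions have any positive Sobolev smoothness, so jumps and mild poles are allowed.

Under (A2), standard likelihood theory (van der Vaart, 1998, Theorem 5.23) gives $\hat\beta-\beta=P_n\ell+o_P(n^{-1/2})$, where
$$
\ell=H^{-1}X\{T-e_\beta(X)\},\qquad H=P[e_\beta(1-e_\beta)XX^\top].
$$
By dominated convergence, the plug-in version $\hat\ell$ satisfies $P_n|\hat\ell-\ell|^2=o_P(1)$.

### 3.2 Filtering the differences within one stratum

Let $\mathcal L=\{m:|m|\le n^{1/(2k)}\}$, and for $m\notin\mathcal L$ set
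$$
\tau_m=15\,\hat\sigma\sqrt{\frac{(k+1)\log|m|}{n}},\qquad \hat\sigma^2=\sum_\omega P_n\big[\{\hat w^\omega v(Y)/\hat D^\omega\}^2\big].
$$
The retained blocks and the resulting estimator of the density $g$ of $G$ are
$$
\mathcal K=\mathcal L\cup\Big\{m\notin\mathcal L:\max_\omega\|\hat a^\omega\|_m>\tau_m\Big\},\qquad
\hat a=\sum_{m\in\mathcal K}\chi_m\hat a^t\hat a^c,\qquad \hat g=\mathcal F^{-1}\hat a .
$$
The set $\mathcal K$ is symmetric, and it is finite because $\|\hat a^\omega\|_m\le\hat\sigma$. The function $\hat g$ is real and integrates to one, although it may take negative values. Our statistic is
$$
\hat U^{(p,q)}(\phi)=\iint\phi(y,y')\,\hat g_p(y)\,\hat g_q(y')\,dy\,dy' .
$$
It is the adjusted U-statistic of DSS, with the kernel convolved in each argument with the filter $\mathcal F^{-1}\sum_{m\in\mathcal K}\chi_m$ of the corresponding stratum.

Two lemmas control the noise in all blocks together. In the first, the law $P$ may depend on $n$.

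**Lemma 1.** *Let $\xi_n(Z)$ be functions of $u$ with $\sup_m\|\xi_n(Z)\|_m\le M_n(Z)$. Suppose that the $M_n^2$ are uniformly integrable and $\limsup PM_n^2\le\sigma^2$, where $\sigma>0$.*

*(i) With probability tending to one, $\|(P_n-P)\xi_n\|_m\le 7\sigma\sqrt{(k+1)\log|m|/n}$ for all $m\notin\mathcal L$.*

*(ii) For $j=2,4$, and uniformly over nonrandom weights $c_m\ge0$,*
$$
\sum_mc_m\|(P_n-P)\xi_n\|_m^j=O_P\Big(n^{-j/2}\sum_mc_m\Big).
$$

*Proof.* Let $t_m$ be the bound in (i), and let $P_n'$ be the empirical law of an independent sample $Z_1',\dots,Z_n'$. For large $n$, Chebyshev's inequality gives $\|(P_n'-P)\xi_n\|_m\le t_m/2$ with probability at least $1/2$, for each $m\notin\mathcal L$. Apply this at the first index, in some enumeration, at which (i) fails. The failure probability is then at most
$$
2\Pr\{\|(P_n-P_n')\xi_n\|_m>t_m/2\text{ for some }m\notin\mathcal L\}.
$$
Multiplying the differences $\xi_n(Z_i)-\xi_n(Z_i')$ by independent random signs does not change this probability. With probability tending to one, $\sum_i\{M_n(Z_i)+M_n(Z_i')\}^2\le5n\sigma^2$.

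For random signs $\varepsilon_i$ and vectors $x_i$ in a Hilbert space, Pinelis (1994, Theorem 3.5) gives
$$
\Pr\Big(\Big\|\sum_i\varepsilon_ix_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_i\|x_i\|^2}\Big).
$$
Given both samples, block $m$ therefore has probability at most $2\exp\{-nt_m^2/(40\sigma^2)\}\le2|m|^{-k-1}$. The sum over $m\notin\mathcal L$ tends to zero, which proves (i).

For (ii), let $\tilde\xi_n=\xi_n1(M_n\le\sqrt n)$. By uniform integrability, $P_n\xi_n=P_n\tilde\xi_n$ with probability tending to one. Moreover, $\sup_m\|P(\xi_n-\tilde\xi_n)\|_m\le PM_n^2/\sqrt n$. Expanding the fourth power of a Hilbert norm gives
$$
E\|(P_n-P)\tilde\xi_n\|_m^4\le Cn^{-2}(PM_n^2)^2+Cn^{-3}P[M_n^41(M_n\le\sqrt n)]\le Cn^{-2}.
$$
Markov's inequality completes the proof. ∎

Write $\Delta^\omega=\hat a^\omega-a^\omega$, and define
$$
\iota^\omega(Z)=\frac{w^\omega(\psi_Y^\omega-a^\omega)}{D^\omega}+\ell(Z)^\top\frac{P[\nabla w^\omega(\psi_Y^\omega-a^\omega)]}{D^\omega}.
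$$
Then $P\iota^\omega=0$. Also $\sup_m\|\iota^\omega\|_m\le M_1$, where $M_1=C\{(w^t+w^c)v(Y)+|\ell|\}$ is square integrable.

**Lemma 2.** *Under (A2) and (A3), the following hold for both $\omega$.*

*(a) $\hat\sigma$ converges in probability to some $\sigma\in(0,\infty)$. With probability tending to one, $\|\Delta^\omega\|_m\le\tau_m/2$ for all $m\notin\mathcal L$.*

*(b) The bounds of Lemma 1(ii) hold for $\Delta^\omega$.*

*(c) For each fixed $m$, $\|\Delta^\omega-P_n\iota^\omega\|_m=o_P(n^{-1/2})$.*

*Proof.* By (A3) and the continuity of the weights, $\hat\sigma^2\to\sigma^2=\sum_\omega P[(w^\omega v/D^\omega)^2]$. We now suppress $\omega$. The mean value theorem and (A3) give $P_n[|\hat w-w|v]=O_P(n^{-1/2})$, and hence $\hat D-D=O_P(n^{-1/2})$. Therefore
$$
\Delta=(P_n-P)[w\psi_Y/D]+\rho,\qquad \sup_m\|\rho\|_m\le P_n\big[|\hat w/\hat D-w/D|\,v\big]=O_P(n^{-1/2}).
$$
Apply Lemma 1 with envelope $wv/D$. This gives (b). It also gives (a), because $7<15/2$ and $\log|m|\ge(\log n)/(2k)$ outside $\mathcal L$.

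For (c), use the identity
$$
\hat D\Delta=P_n[w(\psi_Y-a^\omega)]+(\hat\beta-\beta)^\top P_n\Big[\int_0^1\nabla w\big(Z,\beta+x(\hat\beta-\beta)\big)dx\;(\psi_Y-a^\omega)\Big].
$$
The last average converges in $\|\cdot\|_m$ to $P[\nabla w(\psi_Y-a^\omega)]$. This follows from the continuity of $\nabla w$, its envelope in (A3), and the law of large numbers in a separable Hilbert space. Substituting the expansion of $\hat\beta$ proves (c). ∎

### 3.3 Comparing two strata over all kernels

Put $\zeta=\iota^ta^c+a^t\iota^c$ and $\eta=\mathcal F^{-1}\zeta$. Explicitly,
$$
\eta(Z)(y)=\frac{w^t\{f^c(Y-y)-g(y)\}}{D^t}+\frac{w^c\{f^t(Y+y)-g(y)\}}{D^c}+\ell(Z)^\top\dot g(y),
$$
where $\dot g(y)$ is the expectation of the first two terms with $\nabla w^\omega$ in place of $w^\omega$.

**Theorem 1.** *Suppose that (A1)–(A4) hold. Then, in every stratum,*
$$
\|\hat g_s-g_s-P_{n_s}\eta_s\|_1=o_P(N^{-1/2}). \tag{3.2}
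$$
*Consequently, $\sqrt N(\hat g_s-g_s)$ converges weakly in $L^1(\mathbb R^k)$ to a centered Gaussian element $\mathbb G_s$ with the covariance of $\lambda_s^{-1/2}\eta_s(Z)$. For $p\ne q$,*
$$
\sup_{\phi\in\Phi}\Big|\hat U^{(p,q)}(\phi)-\theta^{(p,q)}(\phi)-\iint\phi\,\{P_{n_p}\eta_p\otimes g_q+g_p\otimes P_{n_q}\eta_q\}\Big|=o_P(N^{-1/2}), \tag{3.3}
$$
*and $\sqrt N(\hat U^{(p,q)}-\theta^{(p,q)})$ converges weakly in $\ell^\infty(\Phi)$ to the tight Gaussian process $\phi\mapsto\iint\phi\,\{\mathbb G_p\otimes g_q+g_p\otimes\mathbb G_q\}$.*

*Proof.* Fix a stratum. Let $A_m$ and $B_m$ be the larger and the smaller of $\|a^t\|_m$ and $\|a^c\|_m$. By (A4),
$$
\sum_mA_m^2<\infty,\qquad\sum_mB_m^2\log(3+|m|)<\infty .
$$
Since $\hat a^t\hat a^c-a^ta^c=\Delta^ta^c+a^t\Delta^c+\Delta^t\Delta^c$, we have $\hat a-a-P_n\zeta=R_1+R_2-R_3-R_4$, where
$$
\begin{aligned}
R_1&=\sum_{m\in\mathcal K}\chi_m\{(\Delta^t-P_n\iota^t)a^c+a^t(\Delta^c-P_n\iota^c)\}, &
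R_2&=\sum_{m\in\mathcal K}\chi_m\Delta^t\Delta^c,\\
R_3&=\sum_{m\notin\mathcal K}\chi_mP_n\zeta, &
R_4&=\sum_{m\notin\mathcal K}\chi_ma^ta^c .
\end{aligned}
$$
We show that $\|R_j\|_{\mathbb H}^2=o_P(n^{-1})$ for each $j$, using (3.1) throughout.

First,
$$
\|R_1\|_{\mathbb H}^2\le C\sum_\omega\sum_mA_m^2\|\Delta^\omega-P_n\iota^\omega\|_m^2 .
$$
For fixed $K$, the terms with $|m|\le K$ are $o_P(n^{-1})$ by Lemma 2(c). The others sum to $O_P(n^{-1}\sum_{|m|>K}A_m^2)$, uniformly in $K$, by Lemma 2(b) and the bound $E\|P_n\iota^\omega\|_m^2\le PM_1^2/n$. Letting $K\to\infty$ disposes of $R_1$. Since $\mathcal L\subset\mathcal K$, the same moment bound gives
$$
\|R_3\|_{\mathbb H}^2=O_P\Big(n^{-1}\sum_{m\notin\mathcal L}A_m^2\Big)=o_P(n^{-1}).
$$

For the remaining terms, work on the event that the bounds in Lemma 2(a) hold and $\sigma/2\le\hat\sigma\le2\sigma$. If $m\in\mathcal K\setminus\mathcal L$, then $A_m\ge\tau_m/2$. Hence, for a constant $c>0$, $\mathcal K$ lies in the nonrandom set
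$$
\mathcal K^*=\mathcal L\cup\{m:A_m^2\ge c(\log n)/n\}.
$$
This set has at most $C\sqrt n+Cn/\log n$ elements. Lemma 2(b) with $j=4$ gives
$$
\|R_2\|_{\mathbb H}^2\le C\sum_{m\in\mathcal K^*}\big(\|\Delta^t\|_m^4+\|\Delta^c\|_m^4\big)=O_P\{(n\log n)^{-1}\}. \tag{3.4}
$$
If $m\notin\mathcal K$, then $A_m\le3\tau_m/2$. Therefore
$$
\|R_4\|_{\mathbb H}^2\le C\sum_{m\notin\mathcal K}A_m^2B_m^2\le C\sum_{m\notin\mathcal L}B_m^2\min\Big(A_m^2,\frac{\log|m|}{n}\Big). \tag{3.5}
$$
The right side is at most $C/n$ times the tail of a convergent series, so it is $o(n^{-1})$. The last inequality in (3.1) now gives (3.2).

Next, $P\|\zeta\|_{\mathbb H}^2\le C\,PM_1^2\sum_mA_m^2<\infty$. The central limit theorem in a separable Hilbert space applies to $\sqrt n\,P_n\zeta$, and $\mathcal F^{-1}$ maps $\mathbb H$ continuously into $L^1$. This proves the convergence of $\hat g_s$.

Finally,
$$
\hat g_p\otimes\hat g_q-g_p\otimes g_q=(\hat g_p-g_p)\otimes g_q+g_p\otimes(\hat g_q-g_q)+(\hat g_p-g_p)\otimes(\hat g_q-g_q).
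$$
The last term has $L^1$ norm $O_P(N^{-1})$. Integration against $\phi\in\Phi$ is a linear isometry from $L^1(\mathbb R^{2k})$ into $\ell^\infty(\Phi)$. This yields (3.3) and, by independence of the strata, the process limit. ∎

At $\phi=\phi_0$, the linear term in (3.3) is the one DSS obtain for the unfiltered statistic, except that we treat the numbers of treated units as random. Filtering thus costs nothing to first order. Because the remainder is uniform, (3.3) also holds for a kernel chosen after seeing the data.

### 3.4 Testing heterogeneity in multiple strata

Consider
$$
T_N=\sqrt N\max_{p<q}\|\hat g_p-\hat g_q\|_1 .
$$
This is the maximum of $\sqrt N\,\hat U^{(p,q)}(\phi)$ over all pairs and all kernels $\phi(y,y')=b(y')-b(y)$ with $|b|\le1$.

To obtain a reference distribution, form $\hat\iota^\omega$ by replacing each population quantity in $\iota^\omega$ with its plug-in estimate. Set
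$$
\hat\zeta=\sum_{m\in\mathcal L}\chi_m(\hat\iota^t\hat a^c+\hat a^t\hat\iota^c),\qquad
\mathbb G_s^*=\frac{\sqrt N}{n_s}\sum_{i=1}^{n_s}V_{si}\,\mathcal F^{-1}\hat\zeta_s(Z_{si}),
$$
where the $V_{si}$ are independent standard normal variables. Let $\hat c_\alpha$ be the $(1-\alpha)$ quantile of $\max_{p<q}\|\mathbb G_p^*-\mathbb G_q^*\|_1$ given the data, for $\alpha\in(0,1)$.

**Theorem 2.** *Under (A1)–(A4), the limits in Theorem 1 hold jointly over all strata and pairs, with independent $\mathbb G_1,\dots,\mathbb G_S$. The conditional law of $(\mathbb G_s^*)_s$ converges weakly in probability to the law of $(\mathbb G_s)_s$. The probability that $T_N>\hat c_\alpha$ tends to $\alpha$ under $H_0$, and to one whenever $H_0$ is false.*

*Proof.* Joint convergence follows from (3.2), (3.3) and independence.

By (A2) and (A3), $\sup_m\|\hat\iota^\omega\|_m\le\hat M_1$ for an envelope with $P_n\hat M_1^2=O_P(1)$. The convergence arguments in Lemma 2, together with $P_n|\hat\ell-\ell|^2=o_P(1)$, give $P_n\|\hat\iota^\omega-\iota^\omega\|_m^2=o_P(1)$ for each fixed $m$. By (3.1),
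$$
P_n\|\hat\zeta-\zeta\|_{\mathbb H}^2\le C\sum_{\omega,m}A_m^2P_n\|\hat\iota^\omega-\iota^\omega\|_m^2
+C\,P_n\hat M_1^2\sum_\omega\sum_{m\in\mathcal L}\|\Delta^\omega\|_m^2+C\,P_nM_1^2\sum_{m\notin\mathcal L}A_m^2 .
$$
The first term is $o_P(1)$, by splitting the sum at $|m|=K$ and using the envelopes. The second is $O_P(n^{-1/2})$ by Lemma 2(b), and the third is $o_P(1)$.

We may therefore replace $\hat\zeta$ by $\zeta$ in the multiplier sum. Given the data, $n^{-1/2}\sum_iV_i\zeta(Z_i)$ is Gaussian with covariance operator $P_n(\zeta\otimes\zeta)$. By the strong law, this operator converges in trace norm to $P(\zeta\otimes\zeta)$, which gives the conditional weak convergence.

Each $\mathbb G_s$ is nondegenerate. Indeed, suppose that $\zeta=0$ almost surely, and note that $a^c(u)\neq0$ near zero. On $\{T=1\}$, all the variables $w^te^{iu^\top Y}$ with $u$ near zero would then lie in the span of $w^t$ and the coordinates of $\ell$. This is impossible, because these variables are linearly independent when $F^t$ has a density.

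The law of a continuous seminorm of a centered Gaussian element in a separable Banach space has no atom in $(0,\infty)$ (Tsirelson, 1975). The variable $\max_{p<q}\|\mathbb G_p-\mathbb G_q\|_1$ has no atom at zero either, since it dominates the absolute value of a nondegenerate normal variable. Its distribution function is thus continuous, and the rejection probability under $H_0$ tends to $\alpha$. Under an alternative, $T_N\to\infty$ in probability while $\hat c_\alpha=O_P(1)$. ∎

### 3.5 Doubly robust weighting

The filter does not depend on the logistic model. Take $h=1$, and define $F^\omega$ using the true propensity score $e$. Let $\mu^t(x)=E(\psi_Y^t\mid X=x,T=1)$.

Split the stratum in half, as in Chernozhukov et al. (2018). For each unit, use estimates $\hat e$ and $\hat\mu^t$ fitted on the other half, where $\hat\mu^t(x)$ is a characteristic function. Put
$$
\hat\xi^t=\frac{T}{\hat e}\psi_Y^t+\Big(1-\frac T{\hat e}\Big)\hat\mu^t(X),\qquad
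\hat M^t=\frac{T}{\hat e}v(Y)+\Big|1-\frac T{\hat e}\Big|\sup_m\|\hat\mu^t(X)\|_m .
$$
Define the control versions symmetrically, and remove the hats when the true functions are used. Construct $\hat g$ from $\hat a^\omega=P_n\hat\xi^\omega$ and $\hat\sigma^2=\sum_\omega P_n(\hat M^\omega)^2$.

**Corollary 1.** *Assume (A1), (A4) and $Pv(Y)^2<\infty$, and let $e$ and $\hat e$ be uniformly bounded away from 0 and 1. Let $r_e$ and $r_\mu$ be the $L^2(P)$ norms of $\hat e-e$ and of $\max_\omega\sup_m\|\hat\mu^\omega(X)-\mu^\omega(X)\|_m$. Suppose that, for both halves, $r_e+r_\mu=o_P(1)$ and $r_er_\mu=o_P(n^{-1/2})$. Then Theorem 1 holds with $\iota^\omega=\xi^\omega-a^\omega$ in the definition of $\zeta$.*

*Proof.* It suffices to verify Lemma 2. For the treated arm,
$$
\hat\xi^t-\xi^t=T(1/\hat e-1/e)(\psi_Y^t-\mu^t)+(1-T/\hat e)(\hat\mu^t-\mu^t).
$$
Given the training half, its mean is $P[(1-e/\hat e)(\hat\mu^t-\mu^t)]$, which has norm at most $Cr_er_\mu$ in every block. The difference also has an envelope whose $L^2(P)$ norm is $o_P(1)$, by dominated convergence. The same envelope argument shows that $\hat\sigma^2\to\sum_\omega P(M^\omega)^2$.

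Pass to subsequences along which these norms converge almost surely. Apply Lemma 1 to $\xi^t$. Apply it also, conditionally on each training half and with arbitrarily small $\sigma$, to $\hat\xi^t-\xi^t$. This gives (a) and (b). The conditional Chebyshev inequality gives (c). The control arm is treated in the same way. ∎

Here $\xi^\omega-a^\omega$ is the usual efficient influence function (Hahn, 1998). Efficient estimation is therefore achieved for all kernels simultaneously.

## 4 Sharpness of the Smoothness Condition

For $r>0$, let $\mathcal P_r(L)$ be the class of laws for which, in every stratum:

- the logistic model is correct, with $|X|\le L$, $|\beta|\le L$ and $PXX^\top\succeq L^{-1}I$;
- $Pv(Y)^4\le L$;
- $[f^t]_r\le L$ and $[f^c]_r\le L$.

Define
$$
\rho_N=N^{-\min\{1/2,\;2r/(1+2r)\}},\qquad \delta(P)=\max_{p<q}\|g_p-g_q\|_1 .
$$

**Theorem 3.** *Assume (A1), and let $L$ be sufficiently large.*

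*(a) Uniformly over $\mathcal P_r(L)$, $\|\hat g_s-g_s\|_1$ and $\|\hat U^{(p,q)}-\theta^{(p,q)}\|_\Phi$ are $O_P(\rho_N)$. If $r\ge1/2$, the test of Theorem 2 has power tending to one along every sequence in $\mathcal P_r(L)$ with $\sqrt N\delta(P)\to\infty$.*

*(b) If $r<1/2$, there is $c>0$ such that every estimator $\tilde\theta$ satisfies*
$$
\sup_{\mathcal P_r(L)}\Pr\big(\|\tilde\theta-\theta^{(1,2)}\|_\Phi\ge c\rho_N\big)\to1 .
$$
*Moreover, every test of asymptotic level $\alpha$ has minimum power at most $\alpha+o(1)$ over the laws in $\mathcal P_r(L)$ with $\delta(P)\ge c\rho_N$.*

*(c) Let $\Omega\ge1$ be nondecreasing, with $\Omega(x)/\log x\to0$. For every sequence of estimators $\tilde\theta$, there is a fixed law satisfying (A2), (A3) and $\sum_m\Omega(|m|)\|a_s^\omega\|_m^2<\infty$ for all $s$ and $\omega$, under which $\sqrt N\|\tilde\theta-\theta^{(1,2)}\|_\Phi\to\infty$ in probability along a subsequence.*

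*Proof.* (a) Take any sequence of laws in $\mathcal P_r(L)$. The weights and their gradients are uniformly bounded near $\beta$, the $D^\omega$ are bounded away from zero, and $v(Y)^2$ is uniformly integrable. The log-likelihood is concave. With probability tending to one, it is also uniformly strongly concave near $\beta$, so $\hat\beta-\beta=O_P(n^{-1/2})$. Along a subsequence, $\sigma$ converges in $(0,\infty)$, and the proofs of Lemma 2(a) and (b) apply unchanged.

The terms of $\hat a-a$ that are linear in $\Delta^\omega$ have squared norm $O_P(n^{-1})$ by Lemma 2(b). Bound (3.4) still holds. Since $\sum_m\log^{2r}(3+|m|)A_m^2\le2L^2$, the right side of (3.5) is at most
$$
C\sup_{x\ge1}x^{-2r}\min(x^{-2r},x/n)\le C\rho_N^2 .
$$
This proves the rate for $\hat g_s$, and the product expansion in the proof of Theorem 1 gives the rate for $\hat U$. Finally,
$$
P_n\|\hat\zeta\|_{\mathbb H}^2\le C\,P_n\hat M_1^2\sum_\omega\sum_{m\in\mathcal L}\|\hat a^\omega\|_m^2=O_P(1).
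$$
Hence $\hat c_\alpha=O_P(1)$, while $T_N\ge\sqrt N\delta(P)-O_P(1)$ when $r\ge1/2$.

*Construction for (b) and (c).* Let $f_0$ be an even Schwartz density whose characteristic function $a_0$ is supported in $(-1,1)^k$. The normalized square of the inverse transform of a narrow, smooth, even bump is an example. Put $g_0=f_0*f_0$.

In every stratum, let $X$, $T$ and $Y$ be independent, with $X$ bounded and $T$ a fair coin. In strata $s\ge2$, let $Y$ have density $f_0$. In stratum 1, let it have density
$$
f(y)=f_0(y)\Big\{1+\sum_j\epsilon_j\cos(\nu_jy_1)\Big\},
$$
where $\epsilon_j>0$, $\sum_j\epsilon_j\le1/2$, and the $\nu_j$ are distinct positive even integers. The translates of $a_0$ that make up the transform of $f$ have disjoint supports. It follows that $f$ is a density and that
$$
g_1(y)=g_0(y)\Big\{1+\frac12\sum_j\epsilon_j^2\cos(\nu_jy_1)\Big\}.
$$
Let $\nu_j$ range over the $K_j$ even integers in $(2K_j,4K_j]$, where $K_1\ge1+\sqrt k$ and $K_{j+1}\ge2K_j$. For any nondecreasing $\Omega$,
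$$
\sum_m\Omega(|m|)\|a_1^\omega\|_m^2\le C\,\Omega(\sqrt k)+C\sum_j\epsilon_j^2\,\Omega(5K_j). \tag{4.1}
$$

Under both $f_0$ and $g_0$, these cosines are orthogonal, with mean zero and mean square $1/2$. Use the inequality $|x|\ge x^2/2$ for $|x|\le2$. It shows that changing one frequency $\nu_j$ moves $g_1$ by at least $\epsilon_j^2/4$ in $L^1$, and so moves $\theta^{(1,2)}$ by the same amount in $\|\cdot\|_\Phi$.

Fix all other frequencies, and let $Q$ be the law of the data with the $j$th term deleted. Let $Q_\nu$ be the law when $\nu_j=\nu$. The density under $Q$ is at least $f_0/2$, so
$$
E_Q(dQ_\nu/dQ)^2\le(1+\epsilon_j^2)^{n_1}\le e^{N\epsilon_j^2}.
$$
The events $E_\nu$ that $\tilde\theta$ lies at distance less than $\epsilon_j^2/8$ from the target under $Q_\nu$ are disjoint. Two applications of the Cauchy–Schwarz inequality give
$$
\frac1{K_j}\sum_\nu Q_\nu(E_\nu)\le\Big(\frac{e^{N\epsilon_j^2}}{K_j}\Big)^{1/2}\le K_j^{-1/4}
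\qquad\text{if }2N\epsilon_j^2\le\log K_j. \tag{4.2}
$$

(b) Use a single term, with $\epsilon^2=c_0\rho_N$ and $K=\lceil e^{2N\epsilon^2}\rceil\to\infty$. Then $\epsilon^2\log^{2r}(3+5K)$ is bounded, so (4.1) places all these laws in $\mathcal P_r(L)$. Inequality (4.2) proves the estimation bound with $c=c_0/8$.

In this case $Q$ satisfies $H_0$, and each $Q_\nu$ has $\delta(P)\ge\epsilon^2/4$. By orthogonality, the $\chi^2$ divergence of $K^{-1}\sum_\nu Q_\nu$ from $Q$ equals $K^{-1}\{(1+\epsilon^2/2)^{n_1}-1\}$, which tends to zero. The average power of any test therefore exceeds its rejection probability under $Q$ by at most $o(1)$.

(c) Choose the $K_j$ so large that $\log K_j\ge8^j\,\Omega(5K_j)$, and set
$$
\epsilon_j^2=\frac{4^{-j-1}}{\Omega(5K_j)},\qquad N_j=\Big\lfloor\frac{\log K_j}{2\epsilon_j^2}\Big\rfloor .
$$
Then $\sum_j\epsilon_j\le1/2$, the right side of (4.1) is finite, and $N_j\epsilon_j^4\to\infty$.

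Draw the frequencies independently and uniformly. By (4.2), the average probability of an error smaller than $\epsilon_j^2/8$ at sample size $N_j$ is at most $K_j^{-1/4}$, which is summable. By Fubini's theorem, there is a fixed sequence of frequencies for which these probabilities tend to zero. Since $\sqrt{N_j}\,\epsilon_j^2\to\infty$, the claim follows. ∎

Part (c) shows that the logarithm in (A4) cannot be replaced by any function of smaller order, for any method, even in a randomized experiment. For $r<1/2$, parts (a) and (b) identify $\rho_N$ as the minimax rate of estimation. It is also the minimax separation rate for testing, attained by rejecting when $\max_{p<q}\|\hat g_p-\hat g_q\|_1$ exceeds a large multiple of $\rho_N$.

## 5 Discussion

We have shown that the Gaussian limit of the adjusted four-sample U-statistic extends to all bounded kernels of the differences, with unchanged first-order behavior. The resulting test reaches the parametric rate in total variation. Ordinary goodness-of-fit tests do not reach that rate at any finite order of smoothness (Ingster, 1987).

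Several limitations remain. First, uniformity has a price, since (A4) and the outcome moments in (A3) are not needed for one fixed kernel. For outcomes with finitely many values no filter is required, but outcomes that mix atoms with a density are not covered.

Second, the search for $\mathcal K$ can involve exponentially many blocks. Suppose that the functions $y^\alpha f^\omega$, $|\alpha|\le\gamma$, have Sobolev smoothness $\kappa>0$. One may then discard all blocks outside $\mathcal L$ with $|m|>n^A$, for any $A>1/(4\kappa)$. This adds only $O(n^{-4A\kappa})=o(n^{-1})$ to (3.5) and leaves polynomially many blocks. We do not know an efficient algorithm at the logarithmic threshold itself.

Third, the constant in $\tau_m$ was chosen to simplify the proof, and we have not studied finite-sample performance.
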